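# GAMES OF SURVIVAL AND THE QUOTIENT-DIFFERENCE ALGORITHM. ODD OR EVEN WITH TWO STAKES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Our aim is to obtain explicit solutions for a family of games of survival, in which two players repeat a matrix game until one of them is ruined. Bellman [1, §13] proved existence and uniqueness for the functional equation of such a game when the matrix has rows $(-1,a)$ and $(c,-b)$, with $a,b,c$ positive integers.

If the players were held to fixed mixed strategies, the equation would be the linear one of the gambler's ruin with unequal stakes, which is solved by determinants in the roots of a polynomial. The optimal strategies, however, change with the fortunes. Are there matrices for which they do change, and for which formulas of this kind still exist?

We shall show that $a=1$, $c=b$ is such a case for every integer $b\ge2$. The equation is

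$$f(x)=\operatorname{val}\begin{pmatrix}f(x-1)&f(x+1)\\ f(x+b)&f(x-b)\end{pmatrix},\qquad 0<x<d,\tag{1}$$

with $f(x)=0$ for $x\le0$ and $f(x)=1$ for $x\ge d$. Here val is the value of a matrix game, the integer $d\ge2$ is the total capital, and $f(x)=f_d(x)$ is the chance that the first player wins when his fortune is $x$.

We begin by observing that (1) is a reduction of Rutishauser's quotient-difference algorithm [14], also known as the discrete-time Toda lattice. In §§3 and 4 we prove that $F(x)=\lim_{d\to\infty}d\cdot f_d(x)$ exists and determines $f_d$ up to an error exponentially small in $d$. In §§5 and 6 we attach to each game an algebraic curve from which $f_d$ can be read off, and show that its Jacobian has a distinguished point annihilated by $d+b^2+b-2$.

The principal result is in §7. For every $b\ge2$, the function $F$ is an explicit quotient of two determinants of order $b$, and all its values are rational. In particular, a player with a single coin wins with probability

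$$f_d(1)\sim\frac{b^b}{(b+1)^{b-1}}\cdot\frac1d,\qquad d\to\infty.\tag{2}$$

In §8 we solve the case $b=2$ exactly for every finite $d$, in terms of a root of one transcendental equation. The last section extends (2), in an averaged form, to any two real stakes.

The general theory of these games is due to Bellman, Hausner [8], Peisakoff [13], and Milnor and Shapley [12]. For our matrix the approximation of [12] is $x/d$, with an error of order $1/d$, which for a poor player is the size of the probability itself. Later work on the one-player problem [2; 6] concerns the structure of optimal policies. Hammond [7] has solved explicitly a different game on the integers, a tug-of-war funded by the players.

The integrability of periodic reductions of the Toda lattice is known; see van der Kamp and Quispel [10] and Hone, Kouloukas and Quispel [9]. We also use the standard device of characterizing an eigenfunction by its zeros and poles [11]. The formulas closest in shape to ours are those found by Bouttier, Di Francesco and Guitter [3; 4] for other recurrences, which count maps and trees with one or two walls. As far as we know, the connection with games of survival and the solution of the boundary problem (1) are new.

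**2. A game of survival yielding the rhombus rules.** Player P hides either $1$ or $b$ coins, and Q guesses which. If the guess is right, P pays Q the number hidden; otherwise Q pays P that number. For even $b$ this is the game of odd or even. As in [1], a stake may exceed a player's fortune. Play to ruin leads to (1.1).

We take from [1, Theorem 6 and (13.10)] that (1.1) has exactly one solution with $0\le f\le1$, and that this solution is strictly increasing for $0\le x\le d$. Set

$$u_x=f(x+1)-f(x),\qquad v_x=f(x+b)-f(x).\tag{1}$$

If $\alpha,\beta,\gamma,\delta\ge0$ are not all zero, the game with rows $(-\alpha,\beta)$ and $(\gamma,-\delta)$ has the value $(\beta\gamma-\alpha\delta)/(\alpha+\beta+\gamma+\delta)$. It is secured by playing the rows with odds $(\gamma+\delta):(\alpha+\beta)$ and the columns with odds $(\beta+\delta):(\alpha+\gamma)$. Subtracting $f(x)$ from each entry in (1.1), we find that for nondecreasing $f$ the equation is equivalent to

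$$u_xv_x=u_{x-1}v_{x-b},\qquad 0<x<d.\tag{2}$$

The optimal odds are then known as soon as $f$ is. By (1) we also have, for all $x$,

$$u_x+v_{x+1}=v_x+u_{x+b}.\tag{3}$$

Put $q_k^{(n)}=u_x$ and $e_k^{(n)}=-v_x$, where $x=(b-1)k+bn$. Then (3) and (2) become the rhombus rules of [14],

$$q_k^{(n)}+e_k^{(n)}=q_k^{(n+1)}+e_{k-1}^{(n+1)},\qquad q_{k+1}^{(n)}e_k^{(n)}=q_k^{(n+1)}e_k^{(n+1)}.$$

We shall need two consequences of (2). First, the product

$$K=u_x\,v_xv_{x-1}\cdots v_{x-b+1}\tag{4}$$

is independent of $x$ for $0\le x<d$. Second, $1-f(d-x)$ also satisfies (2), so by uniqueness $f(d-x)=1-f(x)$.

**3. A fundamental estimate.** Since (2.2) is homogeneous, we may multiply $f$ by a positive constant so that $K=b^b$. The equation for the differences is then

$$u_x\prod_{j=x-b+1}^{x}v_j=b^b,\qquad v_j=u_j+\cdots+u_{j+b-1}.\tag{1}$$

Each $v_j$ in the product is at least $u_x$, so $u_x\le b$. Hence $v_j\le b^2$, and therefore $u_x\ge b^{-b}$ for $0\le x<d$.

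Through §8, the constants $c$ and $\theta\in(0,1)$, and those implied in estimates as $x$ or $d$ tends to infinity, depend only on $b$.

LEMMA 1. *Let $u,u'$ be sequences with values in $[0,b]$. Suppose that on a finite interval $I$ of integers both are at least $b^{-b}$ and satisfy (1). Let $r(x)$ be the distance from $x$ to the nearest $y\notin I$ with $u_y\ne u'_y$. Then $|u_x-u'_x|\le c\,\theta^{r(x)}$ for $x\in I$.*

**Proof.** We use the decay of inverses of band matrices; cf. [5]. Let $\delta=u-u'$. Taking logarithms in (1) and applying the mean value theorem, we have

$$\alpha_x\delta_x+\sum_{j=x-b+1}^{x}\beta_j(\delta_j+\cdots+\delta_{j+b-1})=0,\qquad x\in I,$$

with all $\alpha_x,\beta_j$ in $[b^{-2},b^b]$. Moving the terms with index outside $I$ to the right, we obtain a system $H\delta=h$ on $I$. Here $H=\operatorname{diag}(\alpha_x)+\sum_j\beta_je_je_j^T$, where $e_j$ is the indicator of $[j,j+b-1]\cap I$.

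The eigenvalues of $H$ lie between $m=b^{-2}$ and $M=b^b(1+b^2)$, and $H_{xy}=0$ for $|x-y|\ge b$. The vector $h$ has bounded entries and vanishes unless $r(x)<b$, so it has at most $2b$ nonzero entries. In the series

$$\delta=M^{-1}\sum_{k\ge0}(1-H/M)^kh,$$

the $k$th term has Euclidean norm $O((1-m/M)^k)$, and it vanishes at $x$ if $r(x)\ge(k+1)b$. The lemma follows, with $\theta=(1-m/M)^{1/b}$.

**4. Passage to the limit.** We can now reduce the finite game, with small error, to a problem on the half-line.

THEOREM 1. *The limit $F(x)=\lim_{d\to\infty}d\cdot f_d(x)$ exists. It is strictly increasing for $x\ge0$, and its differences satisfy (2.2) for all $x>0$. There is a constant $C$ such that $F(x)=x+C+O(\theta^x)$ for $x\ge0$. As $d\to\infty$, uniformly for $0\le x\le d/2$,*

$$f_d(x)=1-f_d(d-x)=\frac{F(x)}{d+2C}+O(\theta^{d/2}).\tag{1}$$

**Proof.** Let $g_d$ be the multiple of $f_d$ for which $K=b^b$, and let $u^{(d)}$ be its difference sequence. For $d'>d$, Lemma 1 with $I=[0,d-1]$ gives $|u_x^{(d)}-u_x^{(d')}|\le c\theta^{d-x}$. Thus $u^{(d)}$ converges to a sequence $u$ that vanishes for $x<0$, and that satisfies (3.1) and $b^{-b}\le u_x\le b$ for all $x\ge0$.

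The constant sequence $1$ also satisfies (3.1). Comparing it with $u$ on $[0,2x]$, we get $|u_x-1|\le c\theta^x$. Hence $F(x)=\sum_{k<x}u_k$ has the stated properties, and $g_d(x)=F(x)+O(\theta^{d-x})$ for $0\le x\le d$. By symmetry,

$$g_d(d)=g_d(\lfloor d/2\rfloor)+g_d(\lceil d/2\rceil)=d+2C+O(\theta^{d/2}).$$

Since $f_d=g_d/g_d(d)$, this yields (1) and identifies $F$ as the limit of $d\cdot f_d$.

It remains to compute $F$ and $C$.

**5. A pair of linear recurrences.** In this section and the next, $g$ denotes either $f_d$ or $F$, and in the second case we put $d=\infty$. Let $u_x,v_x,K$ be formed from $g$ as in §2. Define polynomials in two variables $z,\mu$ by setting $\Psi_x=1$ for $-b<x\le0$ and

$$\Psi_x=\mu\Psi_{x-b}+zv_{x-b}\Psi_{x-1},\qquad 1\le x<d+b.\tag{1}$$

All the coefficients $v_{x-b}$ in this range are positive. Put

$$T(z)=1+\sum_{k=2}^bp_kz^k,\qquad p_k=g(1)\cdot g(b)g(b-1)\cdots g(b-k+2).\tag{2}$$

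Taking $x=0$ in (2.4) gives $K=g(1)p_b$. Let $\Gamma$ be the curve

$$\mu^2-T(z)\mu-Kz^{b+1}=0.\tag{3}$$

LEMMA 2. *On $\Gamma$ we have*

$$\mu(\Psi_{x+1}-\Psi_x)=zu_x\Psi_{x+b},\qquad -b<x<d.\tag{4}$$

**Proof.** Let $D_x$ be the left side of (4) minus the right side. Clearly $D_x=0$ for $x<0$. For $1\le k\le b$, equation (1) reads $\Psi_k=\mu+zg(k)\Psi_{k-1}$. Hence

$$\Psi_b=\mu\bigl[1+zg(b)+\cdots+z^{b-1}g(b)\cdots g(2)\bigr]+z^bg(b)\cdots g(1).$$

It follows that $D_0=\mu(\mu+zg(1)-1)-zg(1)\Psi_b$ is exactly the left side of (3).

Subtract (1) at $x$ from (1) at $x+1$, and use (2.3) at $x-b$. This gives

$$\Psi_{x+1}-\Psi_x=D_{x-b}+zu_x\Psi_x+zv_{x-b}(\Psi_x-\Psi_{x-1}),\qquad 1\le x<d+b-1.\tag{5}$$

For $1\le x<d$, multiply by $\mu$ and subtract $zu_x\Psi_{x+b}=zu_x(\mu\Psi_x+zv_x\Psi_{x+b-1})$. The result is

$$D_x=\mu D_{x-b}+zv_{x-b}D_{x-1}+z^2(u_{x-1}v_{x-b}-u_xv_x)\Psi_{x+b-1}.$$

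The last term vanishes by (2.2). By induction, every $D_x$ is a multiple of $D_0$.

**6. The curve of the game.** Equation (5.3) has two branches at $z=0$ and two at $z=\infty$. They define four points, at each of which $z$ or $1/z$ is a local parameter:

$$\begin{aligned}A&:\ z\to0,\quad \mu=T(z)+O(z^{b+1}); & A'&:\ z\to0,\quad \mu\sim-Kz^{b+1};\\ B&:\ z\to\infty,\quad \mu\sim p_bz^b; & B'&:\ z\to\infty,\quad \mu=-g(1)z+O(1).\end{aligned}\tag{1}$$

The curve is irreducible. Otherwise its two roots $\mu$ would be polynomials dividing $z^{b+1}$, hence monomials of degrees $b$ and $1$, contrary to $T(0)=1$. Divisors will be taken on its smooth compact model.

THEOREM 2. *Let $d\le\infty$ and $0\le x<d+b$. Up to a constant factor, $\Psi_x$ is the only nonzero function on $\Gamma$ that is a polynomial in $z$ and $\mu$, is finite at $B'$, has a pole of order at most $x+b-1$ at $B$, and vanishes to order at least $x$ at $A'$. At $A$,*

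$$\Psi_x=1+g(x)z+O(z^2).\tag{2}$$

*If $d$ is finite, then $(d+b^2+b-2)(A'-B)$ is a principal divisor.*

**Proof.** Induction in (5.1) gives the following three facts.

(a) Equation (2) holds, since $\mu=1+O(z^2)$ at $A$.

(b) At $A'$ the order of $\Psi_x$ is exactly $x$, since the first term on the right of (5.1) has higher order than the second.

(c) At $B$, for $x\ge1$, the pole of $\Psi_x$ has order exactly $x+b-1$, since all the leading coefficients are positive and cannot cancel.

At $B'$, both $\mu/z$ and $\Psi_1=\mu+g(1)z$ are finite. By (5.4) with $x=0$, so is $\Psi_b$. The relation $\Psi_{k-1}=(\Psi_k-\mu)/(zg(k))$ gives the same for $\Psi_{b-1},\dots,\Psi_2$, and (5.4) then gives it for all remaining $\Psi_x$.

For uniqueness, consider the functions $X(z)+Y(z)\mu$, with $X,Y$ polynomials, that satisfy the conditions at $B$ and $B'$. Subtracting the expansions at these two points, we see that $\deg Y\le x-1$. Finiteness at $B'$ determines $X$ from $Y$ up to a constant. The space therefore has dimension at most $x+1$. It contains $\Psi_0,\dots,\Psi_x$, whose orders at $A'$ are $0,\dots,x$. These form a basis, and only multiples of the last vanish to order $x$.

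Now let $d$ be finite. Suppose that $\Psi_{d+b-1}$ vanishes at a point other than the four in (1), so that $z$ and $\mu$ are finite and nonzero there. By (5.4), $\Psi_d=\Psi_{d-1}$ at that point. Since $u_x=0$ for $x\ge d$, equation (5.5) gives $\Psi_{d-1}=\Psi_d=\cdots=\Psi_{d+b-1}=0$. Running (5.1) backwards we reach $\Psi_0=0$, which is false.

The divisor of $\Psi_{d+b-1}$ has degree zero, so by (a), (b) and (c) it is

$$(d+b-1)A'+(b-1)B'-(d+2b-2)B.$$

The divisor of $\mu$ is $(b+1)A'-bB-B'$. Hence $\mu^{b-1}\Psi_{d+b-1}$ has the divisor stated in the theorem.

**7. An infinitely rich opponent.** When $d=\infty$ the curve degenerates, and everything can be computed. Write $S(\zeta)=1+\zeta+\cdots+\zeta^{b-1}$.

THEOREM 3. *For each integer $b\ge2$, the polynomial $S(\zeta)^2+b\zeta^{b-1}$ has exactly $b-1$ roots $\zeta_1,\dots,\zeta_{b-1}$ inside the unit circle. Set*

$$\sigma_j=\zeta_j+\cdots+\zeta_j^{b-1},\qquad \rho_j=1+1/\sigma_j,\qquad m_j(n)=\rho_j^n(1-\zeta_j^n).$$

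*Then the function and the constant of Theorem 1 are given, for $x\ge0$, by*

$$F(x)=\frac{\det\bigl[\,n,\ m_1(n),\ \dots,\ m_{b-1}(n)\,\bigr]}{\det\bigl[\,1,\ m_1(n),\ \dots,\ m_{b-1}(n)\,\bigr]},\qquad C=-\sum_{j=1}^{b-1}\sigma_j,\tag{1}$$

*where the rows are indexed by $n=x,\dots,x+b-1$. Every $F(x)$ is rational. The first values are*

$$F(1)=\frac{b^b}{(b+1)^{b-1}},\qquad F(x)=\frac{p_{b-x+2}}{p_{b-x+1}}\quad(1<x<b),\qquad F(b)=\frac{p_2}{F(1)},\tag{2}$$

*where*

$$p_k=\frac{b(b+1)}{k}\sum_{i=0}^{k-2}\binom{k-2}{i}\binom{b-k+i}{i}b^{k-2-i}.\tag{3}$$

**Proof.** We divide the argument into five steps.

(a) *The curve is rational.* Fix a point of $\Gamma$ with $z\ne0,\infty$. Since $\mu\ne0$, (5.1) can be run backwards, so no $b$ consecutive $\Psi_x$ vanish there. Divide the sequence $\Psi_n,\Psi_{n+1},\dots$ by $\max_{0\le k<b}|\Psi_{n+k}|$, and let $n\to\infty$ along a subsequence on which the first $b$ terms converge. By Theorem 1, $u_x\to1$ and $v_x\to b$. From (5.1) and (5.4) we obtain in the limit a nonzero sequence satisfying both

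$$\psi_{k+b}=\mu\psi_k+bz\psi_{k+b-1},\qquad \mu(\psi_{k+1}-\psi_k)=z\psi_{k+b}.$$

The two characteristic polynomials therefore have a common root $\rho$, and $\rho\ne0,1$. Solving for $z$ and $\mu$, we find

$$z=\frac{\rho(\rho-1)}{(b+1)\rho-b},\qquad \mu=\frac{\rho^{b+1}}{(b+1)\rho-b}.\tag{4}$$

Thus (4) satisfies (5.3) for infinitely many $\rho$, and hence identically.

The values $\rho=1,\ 0,\ \infty,\ b/(b+1)$ correspond to $A,A',B,B'$. At each of them $z$ or $1/z$ has a simple zero, and $dz/d\rho=1$ at $\rho=1$. By Theorem 2 and facts (b), (c) in its proof, $\Psi_x$ is a polynomial in $\rho$. For $x\ge1$ its lowest power is exactly $\rho^x$ and its highest is exactly $\rho^{x+b-1}$. Moreover

$$\Psi_x(1)=1,\qquad \Psi_x'(1)=F(x).\tag{5}$$

(b) *The first values.* At $B'$ we have $\mu/z=-F(1)$, by (6.1). On the other hand, $\mu/z=\rho^b/(\rho-1)$ by (4). Putting $\rho=b/(b+1)$ gives $F(1)$.

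With $t=1-1/\rho$, the formulas (4) become

$$z=\frac{t}{(1-t)(1+bt)},\qquad \mu=\frac1{(1-t)^b(1+bt)}.\tag{6}$$

By (6.1), $p_k$ is the coefficient of $z^k$ in the expansion of $\mu$ at $t=0$. Since $d\mu/dt=b(b+1)z\mu$, Lagrange's formula gives

$$p_k=\frac{b(b+1)}k\,[t^{k-2}]\,(1-t)^{k-b-1}(1+bt)^{k-2},$$

which is (3). The rest of (2) follows from (5.2). Finally, (2.2) expresses $F(x+b)$ rationally in earlier values for $x\ge1$, so all the values are rational.

(c) *The double points.* For $\zeta=y^2$ we have $\zeta^{1-b}S(\zeta)^2=U(w)^2$, where $w=(y+y^{-1})/2$ and $U$ is the Chebyshev polynomial of the second kind of degree $b-1$. At a root of $S^2+b\zeta^{b-1}$ we have $U(w)=\pm i\sqrt b$, so $w$ is not real. In particular $|\zeta|\ne1$ and $dw/dy\ne0$. As $U'$ has only real zeros, the root is simple. The $2b-2$ roots therefore form $b-1$ distinct pairs $\zeta_j,1/\zeta_j$, with $|\zeta_j|<1$.

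For any root $\zeta$, put $t=1/S(\zeta)$ and $t'=\zeta^{b-1}t$. Then

$$tt'=-1/b,\qquad 1-t=\zeta(1-t').\tag{7}$$

By (7), neither $t$ nor $t'$ equals $1$, and hence neither equals $-1/b$. In particular $\sigma_j\ne0$. By (6),

$$1/z=b-1+1/t-bt,\qquad z/\mu=t(1-t)^{b-1}.$$

The first expression equals $b-1+1/t+1/t'$. The second equals $\zeta^{b-1}t(1-t')^{b-1}=t'(1-t')^{b-1}$. Thus $t$ and $t'$ give the same finite point $(z,\mu)$.

For $\zeta=\zeta_j$, the corresponding values of $\rho$ are $\rho_j$ and $\zeta_j\rho_j$. Replacing $\zeta$ by $1/\zeta$ interchanges $t$ and $t'$, and $t$ determines $\zeta$ through (7). The $2b-2$ numbers $\rho_j,\zeta_j\rho_j$ are therefore distinct. They differ from $0$ and $1$.

(d) *The determinants.* Let $W$ be the space of polynomials $\Psi(\rho)$ with $\Psi(\rho_j)=\Psi(\zeta_j\rho_j)$ for every $j$. By (c), it has codimension $b-1$ in $\mathbb C[\rho]$, and it contains each $\Psi_x$, since $\Psi_x$ is a polynomial in $z$ and $\mu$. The polynomials $\Psi_0,\Psi_1,\Psi_2,\dots$ have degrees $0,b,b+1,\dots$, so their span also has codimension $b-1$. They are therefore a basis of $W$.

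Consider an element $\sum_{n=x}^{x+b-1}c_n\rho^n$ of $W$. Its degree shows that it is a combination of $\Psi_0,\dots,\Psi_x$, and its order at $\rho=0$ then shows that it is a multiple of $\Psi_x$. Hence the system

$$\sum_nc_n=1,\qquad \sum_nc_nm_j(n)=0\quad(1\le j\le b-1)$$

has the coefficients of $\Psi_x$ as its only solution, and its determinant is not zero. By (5), $F(x)=\sum nc_n$. Cramer's rule gives the first formula in (1).

(e) *The constant.* Write $\Psi_x=\rho^xR_x(\rho)$, with $\deg R_x\le b-1$. Then $R_x(1)=1$ and $R_x(\rho_j)=\zeta_j^xR_x(\zeta_j\rho_j)$. As $x\to\infty$, this linear system tends to the nonsingular system $R(1)=1$, $R(\rho_j)=0$. Consequently $R_x\to\prod_j(\rho-\rho_j)/(1-\rho_j)$, and

$$F(x)-x=R_x'(1)\longrightarrow\sum_j\frac1{1-\rho_j}=-\sum_j\sigma_j.$$

This completes the proof.

The two smallest cases are as follows.

| $b$ | $F(1)$ | $F(2)$ | $F(3)$ | $F(4)$ | $C$ |
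|---|---|---|---|---|---|
| 2 | 4/3 | 9/4 | 36/11 | 64/15 | $2-\sqrt3$ |
| 3 | 27/16 | 8/3 | 32/9 | 216/47 | $0.5963\ldots$ |

By §2, P hides $1$ and $b$ coins with odds $(f(x+b)-f(x-b)):(f(x+1)-f(x-1))$. For $b=2$ and $d\to\infty$, these odds are $16:11$ when he has one coin, and they tend to $2:1$ as his fortune grows.

**8. Stakes one and two.** For $b=2$, Theorem 2 suggests an elliptic curve with a point of order $d+4$. We shall write down the resulting formula and verify it directly.

THEOREM 4. *Let $b=2$, $d\ge2$ and $N=d+4$. For $-1<\zeta<0$ and $0<n<N$, set*

$$L(n)=\frac12+\sum_{k\ge0}\bigl[h(kN+n)-h(kN+N-n)\bigr],\qquad h(m)=\frac{\zeta^m}{1-\zeta^m}.$$

*The equation $L(2)=2L(1)$ has a root $\zeta$ in $(-\frac12,0)$. For any such root, the solution of (1.1) is*

$$f(x)=\frac{(x+2)L(1)-L(x+2)}{NL(1)-1},\qquad 0\le x\le d.\tag{1}$$

**Proof.** We have

$$L(2)-2L(1)=-\tfrac12+h(2)-2h(1)+\sum_{k\ge1}\bigl[h(kN+2)-h(kN-2)-2h(kN+1)+2h(kN-1)\bigr].$$

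This tends to $-\frac12$ as $\zeta\to0$. At $\zeta=-\frac12$ the first three terms add up to $\frac12$. Since $|h(m)|\le2^{1-m}$ there, the series is at most $18.5/(2^N-1)<\frac12$ in absolute value. Hence a root exists.

Fix a root, put $q=\zeta^N$, and define

$$\vartheta(y)=\prod_{k\ge0}(1-q^ky)(1-q^{k+1}/y),\qquad \Lambda(y)=\frac12-\frac{y\vartheta'(y)}{\vartheta(y)}.$$

Then $L(n)=\Lambda(\zeta^n)$. The identities $\vartheta(qy)=\vartheta(1/y)=-\vartheta(y)/y$ give $\Lambda(qy)=\Lambda(y)+1$ and $\Lambda(1/y)=-\Lambda(y)$. The functions

$$E_1(y)=L(1)+\Lambda(y)-\Lambda(\zeta y),\qquad E_2(y)=2L(1)+\Lambda(y)-\Lambda(\zeta^2y)$$

are thus elliptic functions on $\mathbb C^*/q^{\mathbb Z}$, each with two simple poles. We have $E_1(\zeta)=0$ by the choice of $\zeta$, and $E_2(1/\zeta)=0$ because $\Lambda(1/\zeta)=-L(1)$. It follows that

$$E_1(y)=\alpha\,\frac{\vartheta(y/\zeta)\vartheta(\zeta^2y)}{\vartheta(y)\vartheta(\zeta y)},\qquad E_2(y)=\beta\,\frac{\vartheta(\zeta y)^2}{\vartheta(y)\vartheta(\zeta^2y)},\tag{2}$$

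with nonzero constants $\alpha,\beta$. Indeed, each $E_i$ divided by the corresponding theta quotient is elliptic with at most one simple pole, and so is constant.

Let $G(n)=nL(1)-L(n)$. Then $G(1)=G(2)=0$. Since $L(N-n)=1-L(n)$, we also have $G(N-2)=G(N-1)=NL(1)-1$. Furthermore,

$$G(n+1)-G(n)=E_1(\zeta^n),\qquad G(n+2)-G(n)=E_2(\zeta^n).$$

The numbers $\vartheta_n=\vartheta(\zeta^n)$ are positive for $0<n<N$. By (2), $G$ is therefore strictly monotone for $2\le n\le N-2$. So the denominator in (1) is not zero. The right side of (1) vanishes at $x=-1,0$, equals $1$ at $x=d,d+1$, and increases in between.

Finally, for $3\le n\le N-3$, (2) gives

$$E_1(\zeta^n)E_2(\zeta^n)=\alpha\beta\,\frac{\vartheta_{n-1}\vartheta_{n+1}}{\vartheta_n^2}=E_1(\zeta^{n-1})E_2(\zeta^{n-2}).$$

This is (2.2) at $x=n-2$, and uniqueness completes the proof.

For example, $d=3$ gives $\zeta\approx-0.26687$ and $f(1)\approx0.38197$. Direct solution of (2.2) gives $f(1)=(3-\sqrt5)/2$.

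**9. Real stakes.** Let the stakes now be any real numbers $0<a<b$, and let $x$ and $d$ be real. The equation is

$$f(x)=\operatorname{val}\begin{pmatrix}f(x-a)&f(x+a)\\ f(x+b)&f(x-b)\end{pmatrix},\qquad 0<x<d,\tag{1}$$

with the same boundary values as before. The successive approximations of [1, (13.6)] increase to a nondecreasing solution; see [12] for the game itself. We have no analogue of Theorem 3 here, but two first integrals remain, and they suffice to generalize (1.2).

THEOREM 5. *Fix real numbers $0<a<b$, and let $f_d$ be any nondecreasing solution of (1). As $d\to\infty$,*

$$\int_0^a\log\bigl(d\cdot f_d(x)\bigr)\,dx=\log\frac{b^b}{(a+b)^{b-a}}+O(d^{-1/2}).$$

**Proof.** Let $d$ be large and put $g=d\cdot f_d$. Let $u(x),v(x),s(x)$ be the increments of $g$ from $x$ to $x+a$, $x+b$, $x+a+b$, respectively. For $0<x<d$ we have

$$u(x)v(x)=u(x-a)v(x-b),\qquad u(x)s(x-a)=u(x-a)s(x-b).\tag{2}$$

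The first relation is obtained as in §2. The second follows on adding $u(x)u(x-a)$ to both sides.

We first check that the logarithms of these increments are bounded for fixed $d$. If $g(a)=u(0)$ were zero, then (2) and $v\ge u$ would give $u(ka)=0$ for all $k\ge0$, whereas these numbers have sum $d$. So $g(a)>0$. For $0<x\le a$, (2) gives $u(x)\le g(x)$, whence $g(x)\ge g(a)/2$. For $0<x<d$, it gives $u(x)\ge u(x-a)^2/d$. Thus $u$ is bounded away from zero on $(-a,d)$, and so are $v$ and $s$ on $(-b,d)$.

By (2), the Lipschitz functions

$$I=\int_{x-a}^x\log u+\int_{x-b}^x\log v,\qquad J=\int_{x-a}^x\log u+\int_{x-b}^{x-a}\log s\tag{3}$$

have derivative zero almost everywhere, so they are constant for $0\le x\le d$. Taking $x=0$, we find $I-J=\int_0^a\log g$. It remains to evaluate $I$ and $J$.

Let $\bar g(x)=\min(\max(x,0),d)$, with increments $\bar u,\bar v$. Integrate $I$ against the Stieltjes measures of $g$ and of $\bar g$, each of which has mass $d$ on $[0,d]$. Fubini's theorem gives

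$$d\cdot I=\int u\log u+\int v\log v=\int\bar u\log u+\int\bar v\log v,\tag{4}$$

where the integrals involving $u$ are over $(-a,d)$ and those involving $v$ are over $(-b,d)$. We also have $\int u=\int\bar u=ad$ and $\int v=\int\bar v=bd$.

Put $I_0=a\log a+b\log b$. The inequality $u\log(u/a)\ge u-a$, with its analogue for $v$, shows from the first form in (4) that $d\cdot(I_0-I)\le a^2+b^2$. Let $\Phi(t)=t-1-\log t\ge0$. Since $\bar u\le a$ and $\bar v\le b$, the second form gives

$$\int\bar u\,\Phi(u/\bar u)+\int\bar v\,\Phi(v/\bar v)\le d\cdot(I_0-I)\le a^2+b^2.$$

On $[0,d-b]$ we have $\bar u=a$ and $\bar v=b$. This interval therefore contains a subinterval $[x-b,x]$ on which the integral of $\Phi(u/a)+\Phi(v/b)$ is $O(1/d)$. Since $|\log t|=O(\Phi(t)+\Phi(t)^{1/2})$, the integrals of $|\log(u/a)|$ and $|\log(v/b)|$ over that subinterval are $O(d^{-1/2})$. Moreover $s(y)/(a+b)$ lies between $u(y)/a$ and $v(y+a)/b$. Evaluating (3) at this $x$, we obtain

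$$I=a\log a+b\log b+O(d^{-1/2}),\qquad J=a\log a+(b-a)\log(a+b)+O(d^{-1/2}).$$

Subtraction proves the theorem.

Two matters are left open. For $b\ge3$ and finite $d$, Theorem 2 describes the solution exactly but does not give the coefficients of the curve in closed form; our explicit result there is (4.1) combined with (7.1). Also, the method depends on the possible gains matching the possible losses, and it does not reach the remaining matrices of Bellman's theorem, apart from the transposed case $a=b$, $c=1$, which leads to the same equation (2.2).
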